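# One Odd Ball Makes Collisions on a Line Inherently Serial

Claude

*Autonomous unpublished manuscript*

## Abstract

Colliding balls have become a standard example of an inherently serial prediction problem. The classical constructions behind this example use two or more dimensions and carefully placed walls. We ask how little mechanics is enough. On a line, identical balls can be predicted in constant parallel depth. We prove that changing the mass of **one** ball, to any other fixed rational value, makes prediction $\mathsf P$-complete. The hard scenes have no walls, use numbers of logarithmic length, and stay hard when every mass, position and velocity is perturbed by an inverse polynomial. Coarse next-frame prediction remains $\mathsf P$-hard even given an unoccluded video of the past, at any fixed polynomial resolution. Conversely, nondegenerate scenes with boundedly many balls in view can be predicted in parallel.

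## 1 Introduction

Liu et al. (2025) argue that many prediction problems need serial computation, which no polynomial amount of width can replace. Many-body mechanics is one of their main examples, supported by the billiard-ball computer of Fredkin & Toffoli (1982). Diaz Chao et al. (2026) made this example into a video benchmark, in which a single ball is the parallel control and chains of ball–ball collisions supply the seriality. Neither work determines which physical ingredients make such a chain serial.

Think of identical beads sliding on a wire. Each collision affects the next, so the chain of dependent events can be very long. Yet there is a shortcut. Two identical beads exchange velocities when they collide, which looks the same as passing through each other. To predict the scene, move every bead freely and sort the results.

Now replace one bead by a slightly heavier or lighter one. All the other beads still pass through each other. Every collision is still a linear map, and no collision amplifies errors. Does some version of the shortcut survive?

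> **One Odd Ball Suffices**
>
> For every rational $M>0$ with $M\neq1$, predicting elastic collisions on a line among unit masses and a single mass $M$ is $\mathsf P$-complete.

Three features of the result stand out:

- **Minimal physics.** There is one dimension, with no walls or fields. The circuit being evaluated is stored entirely in the initial positions and velocities.
- **Tolerance to noise.** Each hard scene is surrounded by an inverse-polynomial box of scenes that all evaluate the same circuit.
- **Hardness of approximation.** The odd ball stays in $[-1,1]$, and it is hard to locate even to within a constant.

**Contributions.** We (i) classify prediction on a line for every finite set of rational masses, (ii) prove that the hardness survives perturbation and approximation, (iii) show that next-frame prediction can be serial without occlusion, and (iv) give a parallel algorithm for uncrowded scenes.

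## 2 Collisions on a Line from the Serial Perspective

We define the problem (Section 2.1) and state the classification (Section 2.2), then turn to its consequences (Section 2.3) and to earlier work (Section 2.4).

### 2.1 Complexity Framework

Following Liu et al. (2025), we call a problem *parallel* if it lies in $\mathsf{TC}$, the class decided by logspace-uniform threshold circuits of polynomial size and polylogarithmic depth. Its constant-depth subclass is $\mathsf{TC}^0$. A problem outside $\mathsf{TC}$ is *inherently serial*. If $\mathsf{TC}\ne\mathsf P$, then every problem that is $\mathsf P$-hard under logspace reductions is inherently serial.

A *scene* lists the masses, distinct initial positions and initial velocities of $N$ point particles on $\mathbb R$, together with a time $T$. The particles move freely and collide elastically.

**Definition 2.1** (Informal, see Appendix B). Let $\mathcal M$ be a nonempty finite set of positive rationals. An instance of $\mathrm{LINE}(\mathcal M)$ consists of a rational scene with masses in $\mathcal M$, a marked particle, and a promised bound, in unary, on the number of collisions up to time $T$. The question is whether the marked particle has positive position at time $T$.

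The collision bound puts the problem in $\mathsf P$, so depth is the only resource in question.

### 2.2 Which Sets of Masses Are Serial?

**Theorem 2.2.** *If $|\mathcal M|=1$, then $\mathrm{LINE}(\mathcal M)\in\mathsf{TC}^0$. Otherwise $\mathrm{LINE}(\mathcal M)$ is $\mathsf P$-complete, even when all particles but one have the same mass and all numbers in the scene have $O(\log N)$ bits.*

The robust form is Theorem C.1. It converts a circuit with $n$ gates into a scene with only $O(n\log n)$ particles. Table 1 places it next to the parallel cases.

| Scene | Complexity | Proof |
|---|---|---|
| Equal masses | $\mathsf{TC}^0$ | Appendix B |
| Any masses, order of collisions supplied | $\mathsf{TC}$ | Appendix B |
| One odd mass, nondegenerate, $O(1)$ balls in view | Logspace | Appendix D |
| One odd mass, nondegenerate, many balls in view | **$\mathsf P$-complete** | Appendix C |

*Table 1: Prediction on a line. The first two rows follow from classical observations.*

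**Limitations.** (1) The theorem concerns designed scenes and their neighborhoods, not thermal initial data. (2) The tolerated noise shrinks polynomially with $N$.

### 2.3 Implications

**For benchmark designers.** Long collision chains do not by themselves indicate seriality, since equal masses produce them too. The line offers a tightly matched control: changing one mass switches the problem from $\mathsf{TC}^0$ to $\mathsf P$-complete while keeping the initial picture and the collision law.

**For model designers.** Under standard precision and uniformity assumptions, a forward pass of a fixed-depth Transformer lies in $\mathsf{TC}^0$ (Merrill & Sabharwal, 2023). Unless $\mathsf{TC}=\mathsf P$, polylogarithmically many such passes cannot predict all scenes with one odd ball. Liu et al. (2025) suggest asking for a coarser answer as a way to reduce serial depth. Here the problem stays hard at constant accuracy.

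### 2.4 Related Works

The closest predecessor is the billiard-ball computer (Fredkin & Toffoli, 1982), which uses discs and fixed mirrors in the plane. Its collisions amplify initial errors exponentially (Bennett, 1982; Zurek, 1984). Demaine et al. (2022) prove $\mathsf{PSPACE}$-completeness in that model, and Moore & Nordahl (1997) prove $\mathsf P$-completeness for planar lattice gases. A single particle can simulate a Turing machine in a suitably designed environment in three dimensions (Moore, 1990) or two (Adejoh et al., 2025; Miranda & Ramos, 2025). Hardness has also been shown for the planar three-body problem (arXiv:2612.22767). Several of these results allow much longer horizons than ours and therefore reach larger classes.

In one dimension, particles can compute when their interaction rule is designed for the purpose, as in the cellular automaton of Salo & Törmä (2015). Jakubowski et al. (1996) emphasize that such collisions must transfer state. We know of no earlier hardness result for Newtonian elastic collisions on a line, for any choice of masses.

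Our system is the one-dimensional Rayleigh gas (see Holley, 1971), in which repeated collisions are a well-known source of memory. We use two classical ideas: equal masses may be treated as passing through each other (Harris, 1965; Jepsen, 1965), and collisions are reflections in a mass-weighted metric (Galperin, 1978; Sinai, 1978). It is also classical that the outcome of a nearly triple collision depends on its order. Our contribution is to build a noise-tolerant computer from these effects.

## 3 How One Odd Ball Computes

Draw time horizontally and position vertically. Call the unit masses the *gas*, and call a collision with the odd ball a *hit*. Put
$$a=\frac{M-1}{M+1},\qquad 0<|a|<1 .$$
If the odd ball travels on the spacetime line $L$ and meets a gas particle on the line $I$, it leaves on the line $aL+(1-a)I$. It therefore behaves like a linear recurrent unit that forgets at rate $|a|$.

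### 3.1 Wires

**Chords of a parabola carry signals.** We send in gas particles from both sides to steer the odd ball along a zigzag. Most of them hit once and fly away. A few leave so slowly that the odd ball meets them again. Such a particle carries a small deviation in the odd ball's line from the first meeting to the second.

We place all these meetings on a shallow concave parabola just below the zigzag. Every chord of the parabola passes below the meetings between its endpoints, and chords cross each other freely. This lets us lay out any wiring diagram.

### 3.2 Gates

**The order of two hits is a threshold function.** Two gas particles, called *twins*, approach on almost the same line and cross each other just as the odd ball arrives. A tiny deviation of the odd ball decides which twin is hit first.

We choose the twins so that their effects cancel in one order and leave a standard signal in the other. This gives a NOR gate. Its output has a fixed size however weak its input was, so errors do not build up from gate to gate.

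**Takeaway.** Once the order of collisions is known, everything else is parallel linear algebra. The serial work lies in determining that order.

## 4 Video Prediction Is Serial Without Occlusion

Liu et al. (2025) trace the difficulty of video prediction to a loss of state, for instance when objects are occluded. Our scenes show that finite resolution alone can cause this loss. A *frame of resolution $\rho$* is the sorted list of all positions, each given to within $\rho$.

**Corollary 4.1.** *Fix a positive rational $M\ne1$ and any $B\ge1$. Suppose that a predictor receives the exact initial scene and frames of resolution $N^{-B}$ at all nonnegative times $T-1,T-2,\dots$. Locating the odd ball at time $T$ to within a certain positive constant is still $\mathsf P$-hard.*

In these scenes the entire computation takes place below the resolution of the video, and becomes visible only in the last frame. Many balls linger in view while it runs. This crowding is necessary.

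**Theorem 4.2** (Informal, see Appendix D). *Suppose that the odd ball stays in a fixed window, that boundedly many gas particles are near the window at any time, and that all hits are inverse-polynomially far from degenerate. Then prediction from $O(\log N)$-bit data takes logarithmic space, and is therefore parallel.*

**Takeaway.** A predictor can see every object and still lack the state it needs for the next frame. In a crowded scene, recovering that state from the initial conditions is as hard as evaluating an arbitrary circuit.

## A Limitations

The completeness results are unconditional, but reading them as inherent seriality requires $\mathsf{TC}\ne\mathsf P$. For networks with arbitrary weights, one needs the corresponding non-uniform assumption.

We have not optimized the noise tolerance, which is $n^{-31}$ for a circuit with $n$ gates. The constants depend on $M$ and deteriorate as $M\to1$. We do not determine the complexity for thermal initial data, or for horizons containing exponentially many collisions.

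## B Mechanics on a Line

### B.1 Problem Settings

The *line* of a particle is the affine function of time that it currently follows. When masses $m_1,m_2$ on lines $\ell_1,\ell_2$ collide, they leave on
$$\ell_1'=\alpha\ell_1+(1-\alpha)\ell_2,\qquad \ell_2'=(1+\alpha)\ell_1-\alpha\ell_2,\qquad \alpha=\frac{m_1-m_2}{m_1+m_2}. \tag{1}$$
Indeed, the slopes obey the elastic collision law, and all four lines pass through the collision point.

A *motion* on $[0,T]$ preserves the order of the particles and consists of free flight and finitely many such collisions, each between approaching neighbors. If several particles meet at once, they undergo binary collisions in any order. In Definition 2.1 we promise that the answer is independent of that order. Our hardness theorem holds for every motion.

In scenes with an odd ball, we **exchange the names of two gas particles whenever they collide**. If their masses are equal, each named particle then keeps its line. In all cases, each stays on its original side of the odd ball. We write $X(t)$ for the odd ball's position.

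A motion has *margin $\mu$* if:

- at times $0$ and $T$, every gas particle is at distance at least $\mu$ from the odd ball;
- at each hit, the relative speed is at least $\mu$, and every other gas particle is at distance at least $\mu$;
- $|X(T)|\ge\mu$.

### B.2 Upper Bounds

**Membership in $\mathsf P$.** Simulate the collisions one at a time. By (1), each collision adds $O(1)$ bits to the numerators and common denominator of the lines' coefficients.

**Equal masses.** The particle of rank $i$ ends at the $i$-th smallest of the numbers $x_k+v_kT$. Its position is positive exactly when fewer than $i$ of these numbers are nonpositive. Addition, multiplication, comparison and counting lie in $\mathsf{TC}^0$ (Chandra et al., 1984).

**Known collision order.** By (1), the final lines are obtained from the initial ones by a product of known matrices. A balanced tree evaluates this product in polylogarithmic depth.

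## C Prediction with One Odd Ball Is $\mathsf P$-complete

### C.1 Main Theorem

We reduce from the following problem, which is $\mathsf P$-complete under logspace reductions (Greenlaw et al., 1995, Ch. 6). The input is a topologically ordered circuit of NOR gates $1,\dots,n$, with fan-in and fan-out at most two. A gate without inputs has value $1$. Writing $z_g$ for the value of gate $g$, the question is whether $z_n=1$. By adding unused gates, we may assume that $n$ is large.

**Theorem C.1.** *Fix a positive rational $M\ne1$ and an integer $j\ge10$. There are a constant $c_*>0$ and a logspace map from such circuits to scenes with the following properties. One particle has mass $M$ and the others have mass $1$. Both $N$ and $T$ are $O(n\log n)$, the initial speeds are $O(1)$, and all numbers have $O(\log n)$ bits.*

*Change every mass, initial position and initial velocity by at most $\nu=n^{-2j-11}$. In every motion of the resulting scene:*

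*(a) $X(T)\ge c_*$ if $z_n=1$, and $X(T)\le-c_*$ if $z_n=0$;*

*(b) $|X(t)|\le1$ on $[0,T]$, and each gas particle is hit at most twice;*

*(c) on $[0,T-1]$, the sorted positions are within $O(n^{-j})$ of those of a piecewise linear reference trajectory, which the map also outputs;*

*(d) the margin is at least $n^{-O(1)}$.*

Throughout, constants depend only on $M$ and $j$, and $o(1)$ refers to $n\to\infty$. We construct the reference trajectory in Section C.2, define the scene in Section C.3, and prove the theorem in Section C.4.

### C.2 The Track

Consider a continuous piecewise linear path for the odd ball on $[0,\tau]$. Let its lines be $L_0,\dots,L_K$ and its corner times $t_1\le\dots\le t_K$. Put $t_0=0$ and $t_{K+1}=\tau$. By (1), corner $k$ determines an incoming gas line $I_k$ and an outgoing gas line $O_k$ through
$$L_k=aL_{k-1}+(1-a)I_k,\qquad O_k=(1+a)L_{k-1}-aI_k. \tag{2}$$
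If the path's slope changes from $V$ to $V'$, their slopes $u,u'$ are
$$u=\frac{V+V'}2+\frac{M(V'-V)}2,\qquad u'=\frac{V+V'}2-\frac{M(V'-V)}2. \tag{3}$$
Equivalently, $V'-u=a(V-u)$ and $V-u'=a(V'-u')$. The gas particle lies below the path if $V'>V$, and above it otherwise. Its speed relative to the path is $(M+1)|V'-V|/2$, both before and after the hit. Its *gap* is its signed distance from the path, positive on its own side.

**The template.** An *arch* $(p,h,p')$ rises from height $0$ to height $h$ at speed $p$, then returns to $0$ at speed $p'$. Let $U=(1,1,1)$. For $M<1$, put $b=-a$ and $\sigma=(1+b)/2$, so that $0<b<\sigma<1$. We use three kinds of blocks.

| Block | $M>1$ | $M<1$ |
|---|---|---|
| Send | $U,U$. The middle valley consists of two simultaneous corners, with slopes $-1\to a\to1$. The second is the *port*. | $U,(\sigma,1,b),U$. The valley before the last $U$ is the *port*. |
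| Receive | The time reversal of a send block. | The time reversal of a send block. |
| Gate | Rise to height $1$ at speed $1$, rest for one time unit, and descend at speed $1$. The arrival at height $1$ consists of two simultaneous *twin corners*, with slopes $1\to\frac a{1+a}\to0$. | $U,(1,b,1),(1,\sigma,1),U$. The first two peaks are the *twin corners*. |

Let $q$ be the least positive integer with $a^{2q}\le n^{-3}$, and put $A=a^{2q}=\Theta(n^{-3})$. For $g<n$, *stage $g$* consists of:

1. $q$ copies of $U$;
2. one receive block for each wire entering gate $g$;
3. $q$ more copies of $U$;
4. a gate block;
5. one send block for each wire leaving gate $g$.

Stage $n$ consists of items 1–3, followed by a rise at speed $1$ to the endpoint $(\tau,1)$. The *template* starts at $(0,0)$ and runs through stages $1,\dots,n$. Thus $K,\tau=O(n\log n)$.

**Bending the template.** Put $\varepsilon=n^{-4}$. Move each port vertically onto the parabola $x=-\varepsilon t^2$. For each wire of the circuit, draw the chord from its send port to its receive port. Its slope $w$ is $o(1)$.

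At the send port, let $V'=1+o(1)$ be the slope towards the next peak. Draw the line of slope $V=w+a(V'-w)=a+o(1)$ backwards from the port.

- If $M>1$, move the corner that coincided with the port onto this line, at time $\varepsilon^2$ before the port. Call this corner *auxiliary*.
- If $M<1$, slide the preceding peak along height $1$ until it lies on this line.

Treat receive ports by time reversal, and join consecutive corners by segments. By (3), the outgoing line at each send port and the incoming line at its receive port both equal their chord. Corners move by $o(1)$, slopes change by $o(1)$, and gate blocks are unaffected.

**The particles.** Each wire receives one gas particle, its *carrier*. It arrives at the send port, follows the chord, and departs from the receive port. Every other corner $k$ receives a particle of its own, which follows $I_k$ and then $O_k$. Finally, two *readout particles* lie above the path, on the lines through $(\tau,1)$ with slopes $-1$ and $-1-|a|$.

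The bent path together with these particles is the *track*. Template times are found by counting blocks, and each bent coordinate is a fixed rational expression in $O(1)$ numbers of $O(\log n)$ bits. Hence the track is computable in logspace.

In *step $k$*, where $1\le k\le K+1$, each particle has the track line that it holds after corners $1,\dots,k-1$. Its gap from $L_{k-1}$ is an affine function of time.

**Lemma C.2** (No unintended hits). *All track slopes are $O(1)$, and the two twin corners of a gate have the same incoming line, of negative slope. There is a constant $c>0$ such that in step $k$, each gas particle is of at least one of three types:*

- *due: its gap vanishes at $t_k$ and has slope at most $-c$;*
- *receding: its gap has slope at least $c$;*
- *distant: its gap is at least $cn^{-8}$ on $[t_{k-1},t_k]$.*

*For $k\le K$, the due particles are the particle of corner $k$ and, if this is a first twin corner, its twin. For $k=K+1$, they are the readout particles. All gaps at time $0$ are at least $c$, as are all gaps at time $\tau$ other than those of the readout particles.*

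*Proof.* Call each straight piece of a gas trajectory, other than a chord, a *ray*. A ray is *outward* if it has nonzero slope and, traced away from its corner, it descends when below the path and ascends when above it. The readout rays, traced back from $(\tau,1)$, are outward.

**Template rays for $M>1$.** A corner $\pm1\to\mp1$ has outward rays of speed $M$. By (3), the remaining corners in send and gate blocks are as follows.

| Corner | Incoming slope | Outgoing slope |
|---|---|---|
| $-1\to a$ | $2a/(1-a)$ | negative |
| $a\to1$ (port) | $1+a$ | $0$ (becomes a chord) |
| either twin corner | $-a^2/(1-a^2)$ | positive |
| $0\to-1$ | $-(M+1)/2$ | $(M-1)/2$ |

Receive blocks follow by time reversal. So the twins share their incoming line, and all rays are outward. Lower rays start at height $0$ and upper rays at height $1$, while the template stays in $[0,1]$.

**Template rays for $M<1$.** At a valley entered with speed $p$ and left with speed $p'$, equation (3) reads
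$$u=\tfrac{1+M}2(p'-bp),\qquad u'=-\tfrac{1+M}2(p-bp').$$
Peaks are mirror images. Both rays are therefore outward when $b<p'/p<1/b$. This holds at all corners other than ports, since the ratios are $1$, $\sigma^{\pm1}$ and $(b/\sigma)^{\pm1}$. At a port, one line is horizontal and becomes a chord, and the other is outward.

Only the peaks of heights $b$ and $\sigma$ lie strictly inside the strip $[0,1]$. Their rays have speed $M$ and clear every valley. Consider a ray from such a peak, of height $h$, and another peak of height $h'$ at time distance $D$. We count $(\tau,1)$ as a peak. The path's speed is at most $1$, so $D\ge h+h'$, with an excess of at least $2b$ if the peaks are not consecutive. The gap is
$$h+MD-h'\ \ge\ (1+M)(h-bh')\ \ge\ 0 .$$
It is bounded below by a positive constant unless the peaks are consecutive, $h=b$ and $h'=1$. In that case the incoming ray of the second twin passes through the first twin corner. Both twins arrive with slope $-M$, so they share their incoming line.

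**Rays after bending.** Distinct template corner times differ by $\Omega(1)$. In both cases, it follows that a template ray has gap $\Omega(1+D)$ at any corner or endpoint within its lifetime that lies at time distance $D>0$ from its own corner. The only exception is the contact between twins just described.

Bending changes such a gap by $o(1)(1+D)$, so the bound persists. Bending also separates each auxiliary corner from its port. These two corners are consecutive and the relative speeds are $\Omega(1)$, so a ray from one has gap $\Omega(\varepsilon^2)$ at the other.

**Chords.** Port times are at least $1$, and differ by at least $1$. A chord between times $t'<t''$ has height at most $-\varepsilon$, so it clears all corners of nonnegative height by at least $\varepsilon$. At a port with time $t\in(t',t'')$, its gap is
$$\varepsilon(t-t')(t''-t)\ge\varepsilon .$$
At that port's auxiliary corner, the gap is at least $\varepsilon-O(\varepsilon^2)$. The chord's own auxiliary corners lie outside $[t',t'']$.

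**Classification.** A particle with gap $\Omega(\varepsilon^2)$ at both ends of step $k$ is distant, because the gap is affine. By the preceding bounds, only the following particles remain.

- The particle of corner $k$ is due, and so is its twin if $k$ is a first twin corner. In the last step, the readout particles are due.
- The particle of corner $k-1$ is receding.
- For $M<1$, just after the first twin corner, the second twin recedes at speed $1-M$.
- For $M>1$, just after the second twin corner, the first twin recedes, since its slope is a positive constant and the path is horizontal.

No chord is present at time $0$ or $\tau$, so the last assertion follows from the bound for rays. ∎

### C.3 The Scene

Let $T=\tau+\kappa$, where $\kappa\in(0,\frac12]$ is a small rational constant to be fixed below. For an affine function $f$, put $\|f\|=\max_{[0,T]}|f|$. Since $T\ge2$, this also bounds the absolute slope of $f$. Error terms for lines refer to this norm. We use the scales
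$$\beta=n^{-j},\qquad \theta=\beta n^{-5},\qquad \zeta=\beta\theta n^{-2},\qquad \nu=\zeta n^{-4}.$$
They are, in order, the signal size, the threshold, the accumulated noise and the initial noise. Writing $\ll$ for a ratio tending to zero, we have
$$\zeta\ll A^2\beta\ll\theta\ll\frac{A\beta}{T},\qquad \zeta\ll\frac{\beta\theta}{T},\qquad \beta\ll n^{-9}. \tag{4}$$

Every particle starts on its track line, except for the twins and the readout particles.

Put $\chi=a$ if $M>1$, and $\chi=a^2$ if $M<1$. In both cases $0<\chi<1$. For $g<n$, let the twins' common track line be $J_g$, with slope $u<0$, and let the first twin corner be $(\tau_g,1)$. Define
$$t_g^*=\tau_g-\frac{\theta}{1-u},\qquad d_g(t)=\frac{\beta\,(t-t_g^*)}{T}.$$
Note that $\|d_g\|\le\beta$. Start the twins on the lines
$$P_g=J_g+d_g,\qquad Q_g=J_g-\chi d_g .$$
For $g=n$, put $t_n^*=\tau$ and start the readout particles on
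$$P_n(t)=1+\theta-(t-\tau),\qquad Q_n(t)=1+\theta-(1+|a|)(t-\tau).$$
For every $g\le n$, let $L$ be the track line, of slope $1$, on which the odd ball approaches this pair. Then
$$P_g(t_g^*)=Q_g(t_g^*)=L(t_g^*)+\theta,\qquad \operatorname{slope}(P_g-Q_g)\ge\beta/T. \tag{5}$$

Now perturb all masses, positions and velocities by $O(\nu)$, and fix any motion. This allowance includes rounding the scene to $O(\log n)$ bits with distinct positions. Each initial line changes by $O(\nu T)=o(\zeta)$.

**Lemma C.3** (The gas is almost transparent). *Summed over all gas–gas collisions, the changes in the lines of the named particles have total norm $o(\zeta)$.*

*Proof.* In such a collision, $\alpha=O(\nu)$. By (1) and the exchange of names, both lines change by $\alpha(\ell_1-\ell_2)$. This has norm $O(\nu T)$ times the relative speed.

To bound the sum of the relative speeds, we use a standard monotone quantity. Number all particles by position and put $\Phi=\sum_i i\,m_iv_i$. A collision between neighbors increases $\Phi$ by $2m_im_{i+1}/(m_i+m_{i+1})=\Theta(1)$ times their relative speed. The energy is $O(N)$, so Cauchy–Schwarz gives $|\Phi|=O(N^2)$ at all times. The relative speeds therefore sum to $O(N^2)$. The total change is $O(\nu TN^2)=o(\zeta)$. ∎

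The *deviation* of a particle is its actual line minus its current track line. Twins share an incoming track line, so we assign whichever is hit first to the first twin corner.

**Lemma C.4** (The motion follows the track). *Let $\delta\le n^{-9}$ and $k\le K+1$. Suppose that the first $k-1$ hits involve the particles of corners $1,\dots,k-1$, each within time $2\delta/c$ of its corner. Suppose also that all deviations have norm at most $\delta$ until the next hit. Then there is a $k$-th hit. It involves a due particle and occurs within time $2\delta/c$ of $t_k$.*

*Proof.* Actual gaps and their slopes differ from those of the track by at most $2\delta$. A receding particle therefore does not approach the odd ball. On the interval $[t_{k-1},t_k]$ enlarged by $O(\delta)$, a distant particle has actual gap at least $cn^{-8}-O(\delta)>0$. A due particle has positive actual gap before $t_k-2\delta/c$. Without a further hit, its gap would be negative after $t_k+2\delta/c<T$, which is impossible. ∎

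**Lemma C.5** (The pair tests a threshold). *Assume the hypotheses of Lemma C.4 in a step where $P_g$ and $Q_g$ are both due, and let $e$ be the odd ball's deviation.*

*(i) If $e(t_g^*)\ge2\theta$, then $P_g$ is hit first.*

*(ii) If $e(t_g^*)\le\theta/2$, then $Q_g$ is hit first.*

*In both cases, the other particle is at distance $\Omega(\beta\theta/T)$ at that moment.*

*Proof.* Let $t$ be the time of the hit. By Lemma C.3, the two particles are then on the lines $P_g+O(\zeta)$ and $Q_g+O(\zeta)$.

Subtract the line of the particle that is hit from the odd ball's line. The difference vanishes at $t$ and has positive slope $\Theta(1)$. By (5), its value at $t_g^*$ is $e(t_g^*)-\theta+O(\zeta)$. Hence $t\le t_g^*-\Omega(\theta)$ in case (i), and $t\ge t_g^*+\Omega(\theta)$ in case (ii).

By (5), the number $(P_g-Q_g)(t)$ has magnitude $\Omega(\beta\theta/T)\gg\zeta$. It is negative in case (i) and positive in case (ii). Both particles lie above the odd ball, so the one that is hit is the lower one. ∎

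### C.4 Proof of the Main Theorem

Let $e_k$ be the odd ball's deviation after hit $k$. Let $i_k$ and $o_k$ be the gas particle's deviations just before and just after that hit. Perturbing the masses changes $a$ by $O(\nu)$, and the lines have norm $O(T)$. As long as the motion follows the track, subtracting (2) from (1) therefore gives
$$e_k=ae_{k-1}+(1-a)i_k+O(\zeta),\qquad o_k=(1+a)e_{k-1}-ai_k+O(\zeta). \tag{6}$$
By Lemma C.3, we have $i_k=O(\zeta)$ except at twin corners and receive ports. At a receive port, $i_k$ equals the deviation sent at the matching send port, up to $O(\zeta)$. Since $|a|<1$, the error terms in (6) contribute only $O(\zeta)$ to $e_k$ over any number of hits.

**The invariant.** We prove the following by induction on $g<n$.

1. The motion follows the track through stage $g$.
2. Just after the second twin corner of stage $g$, the odd ball's deviation has norm at most $3\beta$.
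3. Each carrier sent in stage $g$ has deviation $\lambda z_gd_g+O(A\beta)$, where $\Omega(1)\le\lambda\le1$. In particular, its norm is at most $3\beta$.

The initial deviation of the odd ball also has norm at most $3\beta$.

From the previous second twin corner (or time $0$) to the end of stage $g$, at most four inputs $i_k$ exceed $O(\zeta)$, and these have norm at most $4\beta$. By (6), every deviation produced in this period is $O(\beta)$. Lemma C.4 thus applies one hit at a time with $\delta=O(\beta)$, which proves item 1. The same argument follows stage $n$ up to the first readout hit.

**Reading the inputs.** Let $g\le n$, and let $e$ be the odd ball's deviation as it approaches $P_g,Q_g$. At least $4q$ hits have occurred since the previous second twin corner, or since time $0$. The deviation present then contributes at most $3A^2\beta$ to $e$.

For a wire $f\to g$, let $2q+r$ be the number of hits after its receive port and before the pair is reached. Here $0\le r=O(1)$. If $a<0$, then $r$ is even, because valleys and peaks alternate. By (6), the carrier's deviation therefore enters $e$ with the positive coefficient $(1-a)a^rA=\Theta(A)$.

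The bounds of $3\beta$ alone now give
$$\|e\|=O(A\beta), \tag{7}$$
and item 3 gives the finer estimate
$$e=A\sum_{f\to g}\lambda_f z_fd_f+O(A^2\beta),\qquad 0<\lambda_f=\Theta(1).$$
For $f<g$ we have $t_g^*-t_f^*\ge1$, so $d_f(t_g^*)\ge\beta/T$. By (4), it follows that $e(t_g^*)\ge2\theta$ if some input is $1$, and $e(t_g^*)\le\theta/2$ otherwise. Lemma C.5 yields
$$Q_g\text{ is hit first}\iff z_g=1. \tag{8}$$

**Writing the output.** Let $g<n$. The second twin corner comes one hit after the first if $M>1$, and two hits after it if $M<1$. By (6) and (7), the deviation after the second is
$$(1-a)\bigl(\chi\,i_{\rm first}+i_{\rm second}\bigr)+O(A\beta).$$
Up to $O(\zeta)$, the bracket is $\chi d_g-\chi d_g=0$ if $P_g$ comes first, and $(1-\chi^2)d_g$ if $Q_g$ comes first. By (8), the deviation is
$$(1-a)(1-\chi^2)\,z_gd_g+O(A\beta).$$
This proves item 2.

Suppose that $r$ hits lie strictly between the second twin corner and a send port of stage $g$. Again $r=O(1)$, and $r$ is even if $a<0$. By (6), the carrier leaves with deviation
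$$(1-a^2)\,a^r(1-\chi^2)\,z_gd_g+O(A\beta),$$
which proves item 3. The constants in these error terms come from (6) and (7), and (7) used only the fixed bound $3\beta$. They therefore do not grow with $g$, and the induction is complete.

**Making the answer visible.** The first readout hit occurs within $o(1)$ of $(\tau,1)$. Let $u_1$ be the track slope of the particle that is hit, and $u_2$ that of the other. Then $u_1\le-1$ and $|u_1-u_2|=|a|$. The odd ball leaves with velocity
$$V_1=u_1+a(1-u_1)+o(1).$$
Hence $V_1-u_2$ has the sign of $a$ and magnitude at least $|a|-o(1)$.

If $a<0$, both readout particles now recede. If $a>0$, the second is hit within time $o(1)$. That hit lowers the odd ball's velocity, after which both recede. Up to $o(1)$, the final velocity is
$$W=\begin{cases}a+(1-a)u_1,&a<0,\\ a^2+(1-a)(au_1+u_2),&a>0.\end{cases}$$
Exchanging $u_1$ and $u_2$ changes $W$ by a nonzero constant, of magnitude $(1-a)|a|$ in the first case and $(1-a)^2a$ in the second. By (8), we have $W=W_{z_n}$ for two distinct rational constants $W_0,W_1$.

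At time $\tau$, all other particles are at distance at least $c-o(1)$ and have speed $O(1)$. Choose $\kappa$ so small that none can reach the odd ball by time $T$, and so that $\kappa|W_0|,\kappa|W_1|\le\frac14$. Then
$$X(T)=1+\kappa W_{z_n}+o(1).$$
Finally, apply the change of coordinates
$$x\mapsto\pm\tfrac12\Bigl(x-1-\tfrac\kappa2(W_0+W_1)\Bigr),$$
with the sign of $W_1-W_0$. It preserves the collision law, and perturbations of size $\nu$ in the new coordinates have size $O(\nu)$ in the old ones. This proves (a), with $c_*=\kappa|W_1-W_0|/8$, and (b).

**The remaining properties.** Before the readout, all deviations and all errors in hit times are $O(\beta)$, and all slopes are $O(1)$. Each particle is therefore within $O(\beta)$ of its track position. Sorting does not increase the largest error, which gives (c).

For (d), the relative speeds at hits and the gaps at times $0$ and $T$ are $\Omega(1)$. Distinct corner times differ by at least $n^{-8}\gg\beta$. The two hits of a twin or readout pair are separated by time $\Omega(\beta\theta/T)$, by Lemma C.5. So consecutive hits are always at least $n^{-O(1)}$ apart. At a hit, a receding particle has therefore moved at least $n^{-O(1)}$ away. A distant particle is at distance $\Omega(n^{-8})$, and a second due particle is covered by Lemma C.5. ∎

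### C.5 Interpretation

**Proof of Theorem 2.2.** The upper bounds are in Section B.2. If $\mathcal M$ contains two masses, apply Theorem C.1 to their ratio, with $j=10$ and the odd ball marked. With equal gas masses, each named gas particle follows at most three line segments. The total number of collisions is thus $O(N^2)$, and this bound can be supplied in unary. ∎

**Proof of Corollary 4.1.** Take an integer $j\ge\max(10,2B+1)$. Since $N\le n^2$ for large $n$, part (c) lets the reduction output valid frames by evaluating and sorting the track positions. By part (a), any estimate of $X(T)$ with error below $c_*$ reveals $z_n$. ∎

**Comment.** The particles need not be points. Adding $i\Delta$ to the position of the particle of rank $i$ turns them into rods of length $\Delta$ with the same collisions. Equivalently, they become balls of diameter $\Delta$ moving along a common line in any dimension.

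## D Uncrowded Scenes Are Parallel

**Theorem D.1.** *Fix a positive rational $M$ and constants $B,R$. Consider scenes with one mass $M$ and $N-1$ unit masses, in which all numerators and denominators have magnitude at most $N^B$. Suppose that the motion has margin $\mu=N^{-B}$, that $|X(t)|\le1$ on $[0,T]$, and that at most $R$ gas particles lie in $[-3,3]$ at any time in $[0,T]$. Then the sign of $X(T)$ is computable in logarithmic space, and hence in $\mathsf{TC}$.*

*Proof.* By conservation of energy, all speeds are at most some $S=N^{O(1)}$. Consecutive hits involve different gas particles, since a particle recedes after it is hit. By the margin, hits are separated from each other, and from times $0$ and $T$, by at least $\mu/(2S)$. There are thus $N^{O(1)}$ hits.

**Rounding is harmless.** We simulate the hits, and after each one we round the coefficients of the two new lines to multiples of $\rho=N^{-B'}$. Here $B'$ is a sufficiently large constant. To find the next hit, we take the approaching particle with the earliest estimated crossing time. We stop if there is none, or if that time exceeds $T$.

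The map (1) preserves the norm $(\sum_i m_iy_i^2)^{1/2}$, both on the vector of slopes and on the vector of intercepts. Rounding errors therefore accumulate at most additively. After $k$ correctly identified hits, every coefficient has error $O(k\rho)$.

The true next particle approaches with speed at least $\mu$, so its estimated crossing time has error $N^{O(1)}\rho$. At that estimated time, every other particle has estimated gap at least $\mu/2$. Any other approaching particle thus crosses later, and the next hit is identified correctly. After the last true hit, all estimated gaps at $T$ are positive, so the simulation stops. It then obtains $X(T)$ to within $\mu/2$. This argument remains valid if particles that will never be hit again are omitted.

**Few lines need to be stored.** Let $E_i$ be the first time $t\ge0$ at which the input line of gas particle $i$ lies in $[-2,2]$, with $E_i=\infty$ if there is none. It can be recomputed from the input. Let $\tilde t$ be the estimated time of the latest hit, initially $0$.

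A particle with $E_i>\tilde t$ has not yet been hit, because reaching $[-1,1]$ takes it a further time of at least $1/S$, which exceeds the error in $\tilde t$. We read its line from the input.

Among the particles with $E_i\le\tilde t$ that have not been discarded, we store those whose estimated position at $\tilde t$ lies in $[-\frac52,\frac52]$, and discard the rest. Stored particles truly lie in $[-3,3]$, so there are at most $R$ of them. A discarded particle has visited $[-2,2]$ and left it. Its velocity can change only inside $[-1,1]$, so it never returns.

To update the list after a hit, we scan the old list and the particles whose entry time lies between the old and new values of $\tilde t$. No record of discarded particles is needed. The algorithm holds $O(R+1)$ indices and numbers, each of $O(\log N)$ bits. ∎

**Comment.** For a suitable $B$, the unperturbed scenes of Theorem C.1 satisfy every hypothesis of Theorem D.1 except the bound $R$. That bound therefore cannot be dropped unless $\mathsf{TC}=\mathsf P$.
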